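# Parametric Distributional Robustness Is Nearly Minimax Optimal for Generalized Linear Models, and Convex Regularization Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the out-of-sample Kullback-Leibler loss of a fitted generalized linear model can be when nothing is assumed about the true weights or the law of the covariates. We construct a distributionally robust estimator, given by a convex program, whose loss is within a constant factor and a parametric remainder of the best that any weight estimator can guarantee. This holds for every covariate set and for every scalar or finite exponential family with unrestricted natural parameter. The price is a larger sample, by a polylogarithmic factor at high confidence and by about the squared dimension at moderate confidence. No convex penalty has this property, even with oracle tuning. For logistic regression we also determine exactly which covariate sets permit uniformly consistent estimation. With an intercept, one real covariate always does and two bounded covariates do not. Boolean covariates require exponentially many samples.

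## 1 Introduction

A generalized linear model relates a response $Y$ to a covariate $X\in\mathcal X$ through
$$
Y\mid X=x\ \sim\ f_{w_0}(\cdot|x)\triangleq f(\cdot|\lambda(w_0,x)),\qquad f(y|\theta)=h(y)\exp\big(\langle\theta,T(y)\rangle-\Psi(\theta)\big). \tag{1}
$$
Here $f$ is a minimal exponential family of densities with respect to a measure $\nu$, with natural parameter space $\mathbb R^p$. The map $\lambda(w,x)=A_xw+b_x$ is affine in $w\in\mathbb R^d$, and after removing redundant parameters $\bigcap_x\ker A_x=\{0\}$. We treat two kinds of families. A *scalar* family has $p=1$, as in Poisson regression. A *finite* family has $K$ possible responses and counting measure $\nu$, as in binary and multinomial logistic regression.

The set $\mathcal X$ is known. The weight $w_0$ and the covariate law $\mathbb P_X$ are unknown and unrestricted. From i.i.d. observations $(\widehat x_i,\widehat y_i)_{i\le N}$ with law $\mathbb P=\mathbb P_X\otimes f_{w_0}$, we seek a weight $w$ with small out-of-sample Kullback-Leibler (KL) loss
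$$
D(\mathbb P,w)\triangleq\mathbb E_{\mathbb P_X}\big[\mathrm{KL}\big(f_{w_0}(\cdot|X)\,\|\,f_w(\cdot|X)\big)\big]. \tag{2}
$$

The maximum likelihood estimator (MLE) can fail to exist, and when it exists it can be severely overconfident. Nguyen, Zhang, Blanchet and Georghiou [1] proposed to correct this by distributionally robust optimization (DRO) over a *parametric* KL ball. They proved convexity and consistency. In simulations they observed a smaller loss (2) than that of the MLE and of its 1-norm and 2-norm regularizations.

This observation raises two questions. Many DRO models are equivalent to penalties [2], so can parametric robustness achieve anything that regularization cannot? And how close does it come to the best possible estimator?

Existing theory answers neither question. Sharp finite-sample bounds for the MLE need regular covariate laws and a sample size that grows with $\|w_0\|$ [3, 4]. The lower bound of [5] for weight estimators concerns norm balls and does not assume that the model is correct. Predictors that leave the model can do much better [6, 7, 8], but they return no weight vector. For arbitrary covariates and weights there are Hellinger bounds [9] and sharp likelihood confidence regions [10]. Neither controls (2), which can be dominated by an outcome that was never observed. Finally, the optimality theorems for KL-based DRO [11, 12, 13] hold in the large-deviation limit for a fixed model.

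**Contributions.** We answer both questions for a modification of the estimator of [1].

- We give a convex program whose value bounds the loss of its own solution from above, and bounds from below what any estimator can guarantee. The solution is therefore nearly minimax optimal for every covariate set, globally and also among the models that the sample does not reject (Theorem 4.3).
- We exhibit a logistic model in which this estimator has loss $O(\log^2N/N)$, while every convex penalty incurs loss at least $\sqrt N/4$ with constant probability (Theorem 5.1).
- We show that a linear-algebraic quantity $\kappa(\mathcal X)$ governs logistic regression. Uniformly consistent estimation is possible exactly when $\kappa(\mathcal X)<\infty$, and the rate is then $\kappa(\mathcal X)/N$ up to factors polynomial in $d$ and $\log N$ (Theorem 5.3).

Several ingredients are borrowed. Likelihood regions serve as ambiguity sets in [11, 14], and robust regret is studied in [13]. Juditsky and Nemirovski [15] certify near-optimality by the value of a convex program when estimating linear functionals. Passing from truncated likelihood ratios to KL bounds under a moment condition goes back to Wong and Shen [16]. Our main new step, Theorem 3.2, shows that in an exponential family every good weight must satisfy such a moment condition.

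**Technical notations.** Let $\mathcal P$ be the set of all laws $\mathbb Q_X\otimes f_u$, where $u\in\mathbb R^d$ and $\mathbb Q_X$ is a probability measure on $\mathcal X$. Write $\mathrm{KL}_x(u\|w)=\mathrm{KL}(f_u(\cdot|x)\|f_w(\cdot|x))$ and $\sigma(z)=1/(1+e^{-z})$. For scalar families put $K=2$. Throughout, $L=\log(eKN)$, and $c,C_0,C_1,C_2$ are positive absolute constants. Estimators take values in $\mathbb R^d$ and may be randomized. The proofs are in the appendix.

## 2 Distributionally Robust Estimation with a Reversed Parametric Ambiguity Set

Let $\ell(x,y,w)=-\log f_w(y|x)$, and let $\widehat{\mathbb P}_X$ be the empirical law of the covariates. The excess training loss is
$$
\Delta(w)\triangleq\frac1N\sum_{i=1}^N\ell(\widehat x_i,\widehat y_i,w)-\inf_u\frac1N\sum_{i=1}^N\ell(\widehat x_i,\widehat y_i,u).
$$
The infimum need not be attained, but it is almost surely finite by Lemma B.1. For $0<\varepsilon\le1/8$, define the plausible weights and the ambiguity set by
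$$
\mathcal U\triangleq\{u:\Delta(u)\le\varepsilon\},\qquad
\mathbb B\triangleq\big\{\mathbb Q_X\otimes f_u:\ \mathrm{KL}(\widehat{\mathbb P}_X\|\mathbb Q_X)+\Delta(u)\le4\varepsilon\big\}.
$$

**Proposition 2.1 (Ball representation).** *If the MLE exists and $\widehat{\mathbb P}=\widehat{\mathbb P}_X\otimes f_{w_{MLE}}$, then $\mathbb B=\{\mathbb Q\in\mathcal P:\mathrm{KL}(\widehat{\mathbb P}\|\mathbb Q)\le4\varepsilon\}$.*

The center $\widehat{\mathbb P}$ is the nominal distribution of [1, Example 2.3]. Our robust problem is
$$
V^\star\triangleq\inf_wV(w),\qquad V(w)\triangleq\sup_{\mathbb Q\in\mathbb B}D(\mathbb Q,w). \tag{3}
$$
It differs from the problem of [1] in three main ways. The arguments of the divergence are exchanged. All conditional laws share one weight vector, which carries information to covariates that were never observed. The adversary maximizes the excess loss rather than the loss.

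We compare estimators through the following benchmark.

**Definition 2.2 (Minimax loss).** For $\mathcal Q\subseteq\mathcal P$, let $\mathcal R_n(\mathcal Q,t)$ be the infimum of the numbers $R$ for which some estimator $\widetilde w$ based on $n$ observations satisfies
$$
\mathbb Q^n\big(D(\mathbb Q,\widetilde w)>R\big)\le e^{-t}\qquad\forall\,\mathbb Q\in\mathcal Q.
$$

Thus $\mathcal R_n(\mathcal P,t)$ is the global minimax loss. In the local benchmark $\mathcal R_n(\mathbb B,t)$, the competitor is told $\mathbb B$ and receives $n$ fresh observations. The local benchmark never exceeds the global one, and it can be finite when the global one is infinite.

## 3 Tractable Surrogate

The inner problem in (3) is not concave, so the duality argument of [1] is unavailable. We extrapolate instead. For $\eta\ge0$ and $u_\eta=u+\eta(u-w)$, the exponential form (1) gives
$$
f_{u_\eta}(y|x)=\frac{f_u(y|x)^{1+\eta}f_w(y|x)^{-\eta}}{Z_x(u,w,\eta)},\qquad
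Z_x(u,w,\eta)\triangleq\int f_u(y|x)^{1+\eta}f_w(y|x)^{-\eta}\,\nu(\mathrm dy). \tag{4}
$$
Moving from $u$ away from $w$ amplifies the outcomes that $w$ underestimates. If $Z_x$ is large, the adversary can exploit this. We therefore penalize the reciprocal of the largest step $\eta\le1$ for which $Z_x$ stays bounded:
$$
J^\star\triangleq\min_{w\in\mathbb R^d,\ \gamma\ge1}\ \Delta(w)+\varepsilon\gamma
\quad\text{s.t.}\quad Z_x(u,w,1/\gamma)\le e\quad\forall x\in\mathcal X,\ u\in\mathcal U. \tag{5}
$$
For finite families we impose the bound $e$ on each of the $K$ summands of $Z_x$ rather than on their sum. In both cases, $Z_x\le e$ for all $x$ and $u\in\mathcal U$ is sufficient for feasibility, and $Z_x\le eK$ is necessary.

Our estimator $w^\star$ is any solution of (5). If (5) is infeasible, we set $J^\star=\infty$ and $w^\star=0$.

**Proposition 3.1 (Convex form).** *Problem (5) is convex, and its minimum is attained whenever it is feasible. For a scalar family its constraints are*
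$$
\gamma\Psi\Big(\theta+\frac{\theta-\lambda(w,x)}\gamma\Big)-(1+\gamma)\Psi(\theta)+\Psi(\lambda(w,x))\le\gamma\qquad\forall x,\ \forall\theta\in\{\theta_x^-,\theta_x^+\}, \tag{6}
$$
*where $\theta_x^\pm$ are the endpoints of the interval $\lambda(\mathcal U,x)$, with limits taken at infinite endpoints. For a finite family they are*
$$
\ell(x,y,w)\le(1+\gamma)\,\underline\ell(x,y)+\gamma\qquad\forall x,y,\qquad\text{where }\ \underline\ell(x,y)\triangleq\inf_{u\in\mathcal U}\ell(x,y,u). \tag{7}
$$

Each number $\theta_x^\pm$ or $\underline\ell(x,y)$ is itself the value of a convex program. For finite $\mathcal X$, computing $w^\star$ thus takes at most $K|\mathcal X|+2$ convex programs in at most $d+1$ variables.

**Theorem 3.2 (Robust weights are feasible).** *If $V(w)<\infty$ and $\gamma=1+V(w)/\varepsilon$, then $(w,\gamma)$ is feasible in (5), with objective at most $3(V(w)+\varepsilon)$. In particular, $J^\star\le3(V^\star+\varepsilon)$.*

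**Example 3.3 (Poisson regression).** With $\Psi=\exp$ and $\lambda(w,x)=w^\top x$, constraint (6) reads
$$
\gamma\exp\big(\theta+(\theta-w^\top x)/\gamma\big)+\exp(w^\top x)\le(1+\gamma)e^\theta+\gamma .
$$
Like the constraints in [1], it is representable by exponential cones. At $\theta=-\infty$ it becomes $\exp(w^\top x)\le\gamma$.

**Example 3.4 (Logistic regression).** Let $y\in\{-1,1\}$ and $f_w(y|x)=\sigma(y\lambda(w,x))$. We use the finite form (7) for this model. It allows the fit to declare a label very unlikely only if every plausible weight finds that label unlikely, with log-losses comparable up to the factor $1+\gamma$.

## 4 Theoretical Analysis

Fix a confidence parameter $t\ge1$. From now on the radius is
$$
\varepsilon=\frac{C_0\,L\,(dL+t)}N,
$$
where $C_0$ is a sufficiently large absolute constant, and we assume $\varepsilon\le1/8$.

The true law need not belong to $\mathbb B$. Nevertheless, the objective of (5) bounds the true loss.

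**Proposition 4.1 (Out-of-sample certificate).** *Fix $\mathbb P\in\mathcal P$ and $R\ge0$. With probability at least $1-e^{-t}$, every feasible pair $(w,\gamma)$ of (5) with objective at most $R$ satisfies $D(\mathbb P,w)\le5R$.*

In the other direction, no estimator can beat the robust value.

**Proposition 4.2 (Lower bound for all estimators).** *Let $m=d+1$, and let $k\in[1,m]$ satisfy $\varepsilon m/k\le1/8$. For almost every sample and every $n$,*
$$
s>48\,n\varepsilon m/k+(k+2)\log(2m)\quad\Longrightarrow\quad V^\star\le\mathcal R_n(\mathbb B,s).
$$

Theorem 3.2 connects the two propositions and gives our main result.

**Theorem 4.3 (Near-optimality for every covariate set).** *Suppose that one of the following holds:*

1. *$n=N$ and $s=50\,C_0L(dL+t)$;*
2. *$s=t$, with $8\log(2d+2)\le t\le n$ and $N\ge C_2\,nL(1+dL/t)^2$.*

*Then for every $\mathbb P\in\mathcal P$ and $R\ge0$, with probability at least $1-e^{-t}$,*
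$$
\mathcal R_n(\mathbb B,s)\le R\quad\Longrightarrow\quad D(\mathbb P,w^\star)\le15(R+\varepsilon).
$$
*In particular, with probability at least $1-e^{-t}$,*
$$
D(\mathbb P,w^\star)\le15\Big(\mathcal R_n(\mathcal P,s)+\frac sn\Big).
$$
*The same conclusions hold for any minimizer of (3).*

Case 1 compares estimators at the same sample size, and case 2 at the same confidence. When $t\ge d$, the discrepancy in the other quantity is polylogarithmic. No constant depends on $\Psi$, $\mathcal X$, $\mathbb P_X$ or $w_0$, and the MLE need not exist.

The protection costs nothing in the classical regime.

**Proposition 4.4 (Efficiency).** *Let $\mathcal X$ be finite and let $\mathbb P_X$ have full support. If $\mathbb P$ and $t$ are fixed and $N\to\infty$, then $w^\star=w_{MLE}$ with probability tending to one.*

## 5 Logistic Regression

### 5.1 Comparison with Regularization

Take $d=1$ and three equally likely covariates $\mathcal X=\{0,+,-\}$, with logits
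$$
\lambda(w,0)=w,\qquad\lambda(w,+)=N^2(1-w),\qquad\lambda(w,-)=N^2(1+w).
$$
If the data cannot exclude $w_0=1$, a safe estimate must lie very close to $1$, and the same is true at $-1$. A convex penalty cannot attract the estimate outward on both sides.

**Theorem 5.1 (Separation from convex penalties).** *Fix $t\ge1$. For all sufficiently large $N$, the following hold in this model.*

1. *For every $w_0\in[-1,1]$, we have $D(\mathbb P,w^\star)\le15\varepsilon=O(\log^2N/N)$ with probability at least $1-e^{-t}$.*
2. *For every convex $r:\mathbb R\to\mathbb R$ there is $w_0\in[-1,1]$ with the following property. With probability at least $c$, simultaneously for all $\alpha\ge0$, every minimizer $w$ of $\Delta+\alpha r$ has $D(\mathbb P,w)\ge\sqrt N/4$.*

The penalty may be designed for this model and this $N$, and $\alpha$ may be chosen with knowledge of $w_0$.

### 5.2 Learnable Covariate Sets

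Now let $\lambda(w,x)=w^\top x$, where $\mathcal X$ spans $\mathbb R^d$.

**Definition 5.2 (Second circuit imbalance).** A circuit is a minimal linearly dependent set of nonzero vectors $x_1,\dots,x_k\in\mathcal X$. Write its linear relation as $\sum_iv_ix_i=0$ with $0<|v_1|\le|v_2|\le\dots\le|v_k|$, and set
$$
\kappa(\mathcal X)\triangleq\sup_{\text{circuits}}\ \frac{\|v\|_1}{|v_1|+|v_2|}.
$$
If there is no circuit, put $\kappa(\mathcal X)=1$.

The circuit imbalance used in linear programming [17] divides by the smallest coefficient. Here the second smallest is what matters. An estimator can always hedge against one unseen outcome, and a difficulty arises only when hedges conflict.

**Theorem 5.3 (Characterization of learnability).** *Let $\kappa=\kappa(\mathcal X)$. For every $\mathbb P\in\mathcal P$, with probability at least $1-e^{-t}$,*
$$
D(\mathbb P,w^\star)\le5(\kappa L+d+3)\,\varepsilon .
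$$
*Conversely, if $\kappa\ge2$, then for all $N$ and $1\le t\le N$,*
$$
\mathcal R_N(\mathcal P,t)\ge c\min\{1,\kappa t/N\}.
$$
*Hence a uniformly consistent estimator for the loss (2) exists if and only if $\kappa<\infty$.*

For $\kappa t\le N$, the two bounds agree up to factors polynomial in $d$ and $L$. They agree up to powers of $L$ when also $\kappa,t\ge d$.

**Example 5.4 (One covariate and two).** For $\mathcal X=\{1\}\times\mathbb R$, each circuit has three coefficients that sum to zero, so $\kappa=2$. Simple logistic regression therefore admits loss $O(L^2(L+t)/N)$ for all weights and all covariate laws, without moment assumptions.

For $\mathcal X=\{1\}\times[0,1]^2$ and small $a>0$, the points $(0,0),(1,0),(0,1),(a,a)$ give a circuit of ratio $1/a$. Thus $\kappa=\infty$, and no estimator is uniformly consistent.

**Example 5.5 (Paired comparisons).** In a Bradley–Terry model with $d+1$ players, the circuits are the cycles of the comparison graph, with coefficients $\pm1$. Hence $\kappa\le(d+1)/2$. The loss is $O(dL^2(dL+t)/N)$, with no bound on the players' strengths.

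**Example 5.6 (Boolean covariates).** For $j=0,\dots,q-1$, consider the equations
$$
v_{3j+1}+v_{3j+2}=0,\qquad v_{3j+2}+v_{3j+3}=0,\qquad v_{3j+1}+v_{3j+3}+v_{3j+4}=0 .
$$
Their solutions are the multiples of $(1,-1,1,-2,2,-2,4,\dots,(-2)^q)$. The columns of the coefficient matrix therefore form a circuit in $\{0,1\}^{3q}$, which gives $\kappa(\{0,1\}^d)\ge2^{\lfloor d/3\rfloor}$. Every weight estimator needs $2^{\Omega(d)}$ observations to guarantee a small constant loss, although the model is correct.

**Remark 5.7 (Scope).** Our benchmark lets the covariate law vary. If that law is known to be Gaussian, better bounds are available [4]. For infinite $\mathcal X$, problem (5) is semi-infinite and we make no claim about its running time. We do not know whether the factor $(1+dL/t)^2$ in Theorem 4.3 can be removed by another convex estimator.

## Appendix A Proofs of Sections 2 and 3

**Proof of Proposition 2.1.** Up to an affine term, $\Delta(w)$ equals $\mathbb E_{\widehat{\mathbb P}_X}[\Psi(\lambda(w,X))]$. The KL divergence in an exponential family is the Bregman divergence of $\Psi$. Hence, for all $u_0$ and $u$,
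$$
\mathbb E_{\widehat{\mathbb P}_X}[\mathrm{KL}_X(u_0\|u)]=\Delta(u)-\Delta(u_0)-\langle\nabla\Delta(u_0),u-u_0\rangle. \tag{8}
$$
At $u_0=w_{MLE}$ the right side is $\Delta(u)$. The chain rule for KL finishes the proof. ∎

**Proof of Proposition 3.1.** For $\theta=\lambda(u,x)$, the left side of (6) equals $\gamma\log Z_x(u,w,1/\gamma)$. Its first term is a perspective of a convex function, so the expression is jointly convex in $(w,\gamma)$. Writing $\lambda=\lambda(w,x)$, its derivative in $\theta$ is
$$
(1+\gamma)\big[\Psi'(\theta+(\theta-\lambda)/\gamma)-\Psi'(\theta)\big].
$$
This has the sign of $\theta-\lambda$, so the supremum over an interval is reached at an endpoint.

For a finite family, taking logarithms in $f_u^{1+1/\gamma}f_w^{-1/\gamma}\le e$ gives (7), which is convex.

The feasible set is closed, and $\gamma$ is bounded on sublevel sets of the objective. For $u\in\mathcal U$, Jensen's inequality gives $\mathrm{KL}_x(u\|w)\le\gamma\log(eK)$. This divergence is strictly convex in $\lambda(w,x)$ and has a minimum, so it is coercive. Finitely many of the $A_x$ already have trivial common kernel. Thus $w$ is bounded too, and the minimum is attained. ∎

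**Proof of Theorem 3.2.** Write $V=V(w)$, fix $u\in\mathcal U$, and abbreviate $Z_x=Z_x(u,w,\eta)$. Take logarithms in (4). Averaging over the sample gives
$$
\Delta(u_\eta)+\eta\Delta(w)=(1+\eta)\Delta(u)+\mathbb E_{\widehat{\mathbb P}_X}[\log Z_X].
$$
Integrating against $f_{u_\eta}(\cdot|x)$ instead gives
$$
\log Z_x=\eta\,\mathrm{KL}_x(u_\eta\|w)-(1+\eta)\,\mathrm{KL}_x(u_\eta\|u)\le\eta\,\mathrm{KL}_x(u_\eta\|w). \tag{9}
$$

Let $0\le\eta\le1/\gamma=\varepsilon/(V+\varepsilon)$. If $\Delta(u_\eta)\le4\varepsilon$, then $\widehat{\mathbb P}_X\otimes f_{u_\eta}\in\mathbb B$, and the last two displays imply
$$
\Delta(u_\eta)+\eta\Delta(w)\le(1+\eta)\varepsilon+\eta V\le2\varepsilon. \tag{10}
$$
So the continuous function $\eta\mapsto\Delta(u_\eta)$ starts at or below $\varepsilon$ and takes no value in $(2\varepsilon,4\varepsilon]$ on $[0,1/\gamma]$. It follows that (10) holds at $\eta=1/\gamma$. In particular, $\Delta(w)\le2\varepsilon\gamma$.

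Keep $\eta=1/\gamma$. For $x\in\mathcal X$, put $\mathbb Q_X=(1-\varepsilon)\widehat{\mathbb P}_X+\varepsilon\delta_x$. Then $\mathrm{KL}(\widehat{\mathbb P}_X\|\mathbb Q_X)\le-\log(1-\varepsilon)\le2\varepsilon$, so $\mathbb Q_X\otimes f_{u_\eta}\in\mathbb B$. Consequently $\varepsilon\,\mathrm{KL}_x(u_\eta\|w)\le V$, and (9) gives $\log Z_x\le V/(\varepsilon\gamma)\le1$.

Hence $(w,\gamma)$ is feasible, and its objective is at most $3\varepsilon\gamma=3(V+\varepsilon)$. ∎

## Appendix B Proofs of Section 4

Let $\phi(z)=z+e^{-z}-1\ge0$. The ratio $\phi(z)/z^2=\int_0^1(1-a)e^{-az}\,\mathrm da$ is decreasing. For $\tau\ge2$ we have $\phi(\tau)\ge\tau-1\ge\tau/2$, and therefore
$$
z^2\le2\tau\phi(z)\qquad\forall z\le\tau. \tag{11}
$$
Put $g_w=\log(f_{w_0}/f_w)$. Let $\mathbb E$ be expectation under $\mathbb P$, and let $\mathbb E_N$ be the sample mean. Since $\mathbb E[e^{-g_w}]=1$, treating $g_w\le\tau$ and $g_w>\tau$ separately gives
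$$
\mathbb E[(g_w\wedge\tau)^2]\le2\tau\,\mathbb E[g_w\wedge\tau+e^{-g_w}-1]=2\tau\,\mathbb E[g_w\wedge\tau]. \tag{12}
$$

The next lemma is a standard type of empirical process bound. We prove it to make its uniformity explicit.

**Lemma B.1 (Truncated likelihood ratios).** *Fix $N\ge2$, $\tau\ge L$ and $t\ge1$. With probability at least $1-e^{-t}$,*
$$
0\le\tfrac12\mathbb E[g_w\wedge\tau]\le\mathbb E_N[g_w]+\frac{C_1\tau(dL+t)}N\qquad\forall w\in\mathbb R^d.
$$

**Proof.** Let $\varphi_w$ be $g_w/\tau$ clipped to $[-1,1]$, and let $\mu_w=\mathbb E[\varphi_w]$. By (12),
$$
0\le\mathbb E[g_w\wedge\tau]\le\tau\mu_w,\qquad\mathbb E[\varphi_w^2]\le2\mu_w.
$$
All quantities are continuous in $w$, so suprema may be taken over rational $w$.

*Step 1: covering.* Fix $2N$ points $(x,y)$. We partition $\mathbb R^d$ into at most $e^{3dL}$ cells, on each of which every $\varphi_w(x,y)$ varies by at most $1/N$.

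For a scalar family, $g_w(x,y)$ is a convex function of the real number $\lambda(w,x)$. Hence $4N+1$ thresholds on $\lambda(w,x)$ suffice for each point.

For a finite family, $g_w(x,y)=\log\sum_{y'}e^{z_{y'}(w)}$, where
$$
z_{y'}(w)=\log\frac{f_w(y'|x)}{f_w(y|x)}+\log f_{w_0}(y|x)
$$
is affine in $w$. Threshold each $z_{y'}$ at the multiples of $\tau/(2N)$ in $[-3\tau,\tau]$. On a cell where some $z_{y'}\ge\tau$, we have $\varphi_w=1$. On any other cell, the terms with $z_{y'}<-3\tau$ sum to at most $e^{-\tau}/(2N)$, and each remaining term varies by a factor of at most $e^{\tau/(2N)}$. So $\varphi_w$ varies by at most $1/N$.

In both cases we have used $M\le18KN^2$ affine thresholds. They determine at most $(M+1)^d\le e^{3dL}$ cells.

*Step 2: symmetrization.* Let $a\ge32/N$, and suppose that $\mathbb E_N[\varphi_w]<\mu_w/2-a$ for some $w$. Draw an independent second sample, with mean $\mathbb E_N'$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
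$$
\mathbb E_N'[\varphi_w]\ge\tfrac78\mu_w-\tfrac a2,\qquad\mathbb E_N'[\varphi_w^2]\le8\mu_w.
$$
For $\psi_w=\varphi_w-\varphi_w^2/48$, these inequalities give
$$
\mathbb E_N'[\psi_w]-\mathbb E_N[\psi_w]\ge\frac a2+\frac{\mathbb E_N'[\varphi_w^2]+\mathbb E_N[\varphi_w^2]}{48}.
$$
Let $\xi_i$ be the value of $\psi_w$ at the $i$th point of the second sample minus its value at the $i$th point of the first. As $|\psi_w|\le2|\varphi_w|$, we obtain $\sum_i(\xi_i-\xi_i^2/384)\ge Na/2$.

Randomly swapping paired points preserves their law and multiplies the $\xi_i$ by independent signs $\epsilon_i$. Replacing $w$ by a representative of its cell changes the sum by at most $3$. For fixed $\xi$,
$$
\mathbb E_\epsilon\exp\Big(\tfrac1{192}\sum_i(\epsilon_i\xi_i-\xi_i^2/384)\Big)\le1.
$$
The supposed event therefore has probability at most $2\exp\big(3dL-(Na/2-3)/192\big)$. This is at most $e^{-t}/2$ when $a$ is a sufficiently large multiple of $(dL+t)/N$.

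*Step 3: removing the lower clipping.* Let $W=\sup_w(-g_w)$. We claim that $\mathbb P(W>z)\le Ke^{-z}$. For a finite family this follows from $W\le-\log f_{w_0}(Y|X)$. For a scalar family, $W$ is at most the conditional Cramér transform of $T(Y)$ evaluated at $T(Y)$, and Chernoff's bound applies on each side of the conditional mean.

It follows that $\mathbb E[e^{(W-\tau)_+/2}]\le1+Ke^{-\tau}\le1+1/N$. Hence $\mathbb E_N[(W-\tau)_+]\le2(t+2)/N$ with probability at least $1-e^{-t}/2$. Combining this with Step 2 and $\tau\varphi_w\le g_w+(W-\tau)_+$ proves the lemma. ∎

We take $C_0=\max\{4,2C_1\}$.

**Proof of Proposition 4.1.** Every objective value is at least $\varepsilon$, so assume $R\ge\varepsilon$ and put $\bar\gamma=R/\varepsilon$. Apply Lemma B.1, with $t+\log2$ in place of $t$, at the levels $L$ and $\bar\gamma L$. With probability at least $1-e^{-t}$, for all $w$,
$$
0\le\tfrac12\mathbb E[g_w\wedge L]\le\mathbb E_N[g_w]+\varepsilon,\qquad
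\tfrac12\mathbb E[g_w\wedge\bar\gamma L]\le\mathbb E_N[g_w]+R. \tag{13}
$$
Since $\mathbb E_N[g_w]=\Delta(w)-\Delta(w_0)$, the first bound gives $w_0\in\mathcal U$.

Let $(w,\gamma)$ be feasible with objective at most $R$. Then $\gamma\le\bar\gamma$ and $\mathbb E_N[g_w]\le R$. Feasibility at $u=w_0$ gives $\mathbb E[e^{g_w/\gamma}]\le eK$. Using $z_+\le e^z$,
$$
\mathbb E[(g_w-\bar\gamma L)_+]\le\gamma e^{-L}eK=\gamma/N\le R.
$$
The second bound in (13) now yields $D(\mathbb P,w)=\mathbb E[g_w]\le4R+R$. ∎

**Proof of Proposition 4.2.** Fix $0\le R<V^\star$. We find $m$ models that no single weight can serve, and then show that their sampling laws have a large common part. The second step is a finite-sample lower bound for the problem of excluding one of several hypotheses, whose asymptotic exponent is studied in [18].

*Step 1: incompatible models with a common center.* The sets $\{w:D(\mathbb Q,w)\le R\}$, for $\mathbb Q\in\mathbb B$, are closed and convex, and their intersection is empty. One of them is compact. To see this, take a weight in $\mathcal U$, and mix $\widehat{\mathbb P}_X$ with mass $\varepsilon$ on finitely many covariates whose $A_x$ have trivial common kernel.

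By compactness and Helly's theorem, there are $\mathbb Q_1,\dots,\mathbb Q_m\in\mathbb B$ such that
$$
\max_{j\le m}D(\mathbb Q_j,w)>R\qquad\forall w. \tag{14}
$$
Let $u_j$ be the weight of $\mathbb Q_j$. Let $u_0$ minimize $\Delta$ over the convex hull of $u_1,\dots,u_m$, and put $\mathbb Q_0=\widehat{\mathbb P}_X\otimes f_{u_0}$. First-order optimality gives $\langle\nabla\Delta(u_0),u_j-u_0\rangle\ge0$. By (8) and the chain rule, $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_j)\le\rho\triangleq4\varepsilon$ for every $j$.

*Step 2: a common part.* Put $G_j=\log(\mathrm d\mathbb Q_0/\mathrm d\mathbb Q_j)$, $\tau=k+1$ and $\beta=\rho m/k$, so that $\rho\le\beta\le1/2$. Expectations in this step are under $\mathbb Q_0$.

Since $\mathbb E[e^{-G_j}]\le1$, we have $\mathbb E[\phi(G_j)]\le\rho$. Let $A=\{\max_jG_j\le\tau\}$. Markov's inequality and $\phi(\tau)\ge k$ give $\mathbb Q_0(A^c)\le\beta$. From $-z\le\phi(z)+1$ and (11),
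$$
\mathbb E[G_j\mathbb 1_A]\le2\rho+\beta\le3\beta,\qquad\mathbb E[G_j^2\mathbb 1_A]\le2\tau\beta.
$$
As $e^z\le1+z+z^2$ for $z\le1$, and $\mathbb Q_0(A)\ge1/2$, it follows that
$$
\mathbb E[e^{G_j/\tau}\mid A]\le1+10\beta/\tau.
$$

Let $E$ be the event that all $n$ observations lie in $A$ and that, for every $j$, the sum of $G_j$ over the observations is at most $10n\beta+\tau\log(2m)$. Chernoff's bound under $\mathbb Q_0(\cdot|A)^n$ and a union bound over $j$ give
$$
\mathbb Q_0^n(E)\ge\tfrac12(1-\beta)^n\ge\tfrac12e^{-2n\beta}.
$$
On $E$, each measure $\mathbb Q_j^n$ is at least $e^{-10n\beta-\tau\log(2m)}\,\mathbb Q_0^n$.

*Step 3: conclusion.* By (14), every output of an estimator $\widetilde w$ fails for some $j$. Summing the failure probabilities restricted to $E$ gives
$$
\max_j\mathbb Q_j^n\big(D(\mathbb Q_j,\widetilde w)>R\big)\ge\exp\big(-12n\beta-(k+2)\log(2m)\big)>e^{-s}.
$$
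Thus $\mathcal R_n(\mathbb B,s)\ge R$. Let $R$ increase to $V^\star$. ∎

**Proof of Theorem 4.3.** Since $\varepsilon\le1/8$, we have $N\ge d$, and hence $\log(2m)\le L$. We check the hypotheses of Proposition 4.2.

In case 1, take $k=m$. Then $(k+2)\log(2m)\le4dL\le N\varepsilon$, so $s=50N\varepsilon$ is large enough.

In case 2, take $k=\min\{m,\,t/(8\log(2m))\}\ge1$. Then $(k+2)\log(2m)\le3t/8$ and $m/k\le16(1+dL/t)$. With $C_2=1536\,C_0$ we get $n\varepsilon m/k\le t/96$. Hence $\varepsilon m/k\le1/8$, and $s=t$ is large enough.

In both cases $V^\star\le\mathcal R_n(\mathbb B,s)$ and $\varepsilon\le s/n$. Suppose that $\mathcal R_n(\mathbb B,s)\le R$. By Theorem 3.2, both $w^\star$ and any minimizer of (3) belong to feasible pairs with objective at most $3(R+\varepsilon)$. Proposition 4.1 at this deterministic level proves the first claim. The second follows by taking $R=\mathcal R_n(\mathcal P,s)$. ∎

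**Proof of Proposition 4.4.** Almost surely, the convex functions $\mathbb E_N[g_w]$ converge locally uniformly to $D(\mathbb P,w)$, which is strictly convex with minimizer $w_0$. Eventually the MLE exists and is unique. Since $\varepsilon\to0$, the set $\mathcal U$ shrinks to $\{w_0\}$.

Therefore $Z_x(u,w_{MLE},1)\to1$ uniformly in $x\in\mathcal X$ and $u\in\mathcal U$. The pair $(w_{MLE},1)$ is then feasible, and it is the only pair with objective $\varepsilon$. ∎

## Appendix C Proofs of Section 5

**Proof of Theorem 5.1.** The model is symmetric under $w\mapsto-w$, after exchanging the covariates $\pm$ and flipping the label at $0$.

*Part 1.* Assume $w_0\ge0$, and work on the event (13) with $R=3\varepsilon$. For $u\in\mathcal U$, inequalities (12) and (13) give $\mathbb E[(g_u\wedge L)^2]\le8L\varepsilon$, which tends to zero. If $|u-w_0|>1/4$, the covariate $0$ alone contributes at least a positive absolute constant to this expectation. For large $N$, therefore, $\mathcal U$ is a closed subinterval of $[-1/4,5/4]$.

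Let $w$ be the point of $\mathcal U$ nearest to $1$. We verify (7) with $\gamma=2$.

- At the covariate $0$, both losses are at most $2$.
- At the covariate $-$, the positive label has loss at most $\log2$. The negative label has loss at most $9N^2/4+\log2$, while $\underline\ell\ge3N^2/4$.
- At the covariate $+$, both losses equal $\log2$ if $1\in\mathcal U$. Otherwise the logit has constant sign on $\mathcal U$, and $w$ minimizes its absolute value. One label then has loss at most $\log2$, and the other has loss $\underline\ell$.

Hence $J^\star\le3\varepsilon$, and the proof of Proposition 4.1 gives $D(\mathbb P,w^\star)\le15\varepsilon$.

*Part 2.* A convex $r$ is nondecreasing on $[0,\infty)$ or nonincreasing on $(-\infty,0]$. By symmetry, assume the former. Take $w_0=1-N^{-2}\log N$. The negative label has probability $1/(N+1)$ at the covariate $+$, and smaller probability at $-$.

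Consider the event that all labels at $\pm$ are positive, that the covariate $0$ is observed, and that its fraction of positive labels is at most $\sigma(1-2N^{-1/2})$. Labels are independent given the covariates. By the central limit theorem, this event has probability at least an absolute constant for large $N$.

On this event, every $w\ge w_1\triangleq1-N^{-1/2}$ satisfies
$$
N\Delta'(w)\ge\sigma(w_1)-\sigma(1-2N^{-1/2})-N^3e^{-N^2}>0.
$$
So every minimizer of $\Delta+\alpha r$ is at most $w_1$, and its logit at $+$ is at least $N^{3/2}$. For large $N$, its loss is at least
$$
\frac13\Big(\frac{N^{3/2}}{N+1}-\log2\Big)\ge\frac{\sqrt N}4 .\qquad∎
$$

**Proof of Theorem 5.3.** *Upper bound.* Assume $\kappa<\infty$. By Proposition 4.1, it suffices to show that $J^\star\le(\kappa L+d+3)\varepsilon$ for every sample.

We first write $\Delta$ as a sum of nonnegative terms. With $H$ the binary entropy, $\log(1+e^z)=\max_{\mu\in[0,1]}\{\mu z+H(\mu)\}$. By the minimax theorem, the infimum of the total training loss equals the maximum of $\sum_iH(\mu_i)$ over those $\mu\in[0,1]^N$ that satisfy $\sum_i(\mu_i-\mathbb 1_{\{\widehat y_i=1\}})\widehat x_i=0$. For a maximizer $\mu$,
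$$
\Delta(w)=\frac1N\sum_ik_i(w^\top\widehat x_i),\qquad k_i(z)\triangleq\log(1+e^z)-\mu_iz-H(\mu_i)\ge0.
$$

For each outcome $(x,y)$, introduce the *hedging inequality*
$$
y\,w^\top x\ge-\underline\ell(x,y)-\kappa L. \tag{15}
$$
Since $\log(1+e^z)\le z_++\log2$, it implies (7) with $\gamma=1+\kappa L$. We need a weight that satisfies all hedging inequalities and has $\Delta(w)\le(d+2)\varepsilon$. The hedging inequalities for a basis of $\mathbb R^d$ in $\mathcal X$ define a compact set. By Helly's theorem, it is enough to treat any $d+1$ outcomes $(x_j,y_j)$.

Choose $u_j\in\mathcal U$ with $\ell(x_j,y_j,u_j)\le\underline\ell(x_j,y_j)+1$. Then $u_j$ satisfies the $j$th hedging inequality. Every $u_j$ also satisfies all the *fitting inequalities*
$$
w^\top a\ge\min\Big\{L,\ \min_ju_j^\top a\Big\}\qquad\forall a\in\{\pm\widehat x_1,\dots,\pm\widehat x_N\}. \tag{16}
$$

We claim that (16) implies $\Delta(w)\le(d+2)\varepsilon$. Fix $i$, and put $z=w^\top\widehat x_i$ and $z_j=u_j^\top\widehat x_i$. There are three possibilities.

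- If $z$ lies in the convex hull of the $z_j$, then $k_i(z)\le\max_jk_i(z_j)$ by convexity.
- If $L\le z<\min_jz_j$, then $k_i(z)\le k_i(z_1)+e^{-L}$, because $k_i'(\zeta)\ge-e^{-\zeta}$.
- If $\max_jz_j<z\le-L$, the same bound follows from $k_i'(\zeta)\le e^{\zeta}$.

Averaging over $i$ gives $\Delta(w)\le\sum_j\Delta(u_j)+e^{-L}\le(d+2)\varepsilon$, as claimed.

It remains to show that (16) and the $d+1$ hedging inequalities have a common solution. Write them as $w^\top a_l\ge b_l$, where $a_l\in\pm\mathcal X$. If they have none, Farkas' lemma gives $v\ge0$ with
$$
\sum_lv_la_l=0,\qquad\sum_lv_lb_l>0.
$$
We may take $v$ on an extreme ray of the cone $\{v\ge0:\sum_lv_la_l=0\}$. The vectors $a_l$ in its support are then minimally dependent.

The support must contain at least two hedging inequalities, since otherwise one of the $u_j$ would satisfy all its inequalities. These carry total coefficient at least $\|v\|_1/\kappa$. Indeed, this is immediate for a support of size two, and a larger support is a circuit of $\mathcal X$ up to signs.

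Now $b_l\le-\kappa L$ for a hedging inequality, and $b_l\le L$ for a fitting inequality. Therefore
$$
\sum_lv_lb_l\le L\|v\|_1-\kappa L\cdot\frac{\|v\|_1}\kappa=0,
$$
a contradiction. This proves the upper bound.

*Lower bound.* Take a circuit $\sum_iv_ix_i=0$ with ratio $\kappa'\ge3/2$. It has at least three elements. Changing the sign of a covariate only exchanges its labels, so we may assume $v_i>0$. Put
$$
S=\sum_{i\ge3}v_i=(\kappa'-1)(v_1+v_2),\qquad\pi=\frac t{8N}.
$$
By minimality of the circuit, the attainable logit vectors $z=(w^\top x_i)_i$ are exactly those with $\sum_iv_iz_i=0$.

For $j\in\{1,2\}$, define $\mathbb P_j\in\mathcal P$ as follows. It puts mass $\pi$ on $x_j$, with logit $0$. It puts mass $(1-\pi)v_i/S$ on each $x_i$ with $i\ge3$, with logit $1$. The logit at the remaining point is $-S/v_{3-j}$. The laws $\mathbb P_1^N$ and $\mathbb P_2^N$ agree on the event that neither $x_1$ nor $x_2$ is observed, which has probability $(1-\pi)^N\ge e^{-t/4}$.

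Consider any weight, with logits $z$. If $\sum_{i\ge3}v_iz_i\le S/2$, Jensen's inequality shows that its loss under both laws is at least
$$
\tfrac78\,\mathrm{KL}\big(\mathrm{Ber}(\sigma(1))\,\|\,\mathrm{Ber}(\sigma(1/2))\big)>0.
$$
Otherwise $v_1z_1+v_2z_2<-S/2$, so $z_j<-(\kappa'-1)/2$ for some $j\in\{1,2\}$. Its loss under $\mathbb P_j$ is then at least
$$
\pi\log\cosh(z_j/2)\ge\pi\log\cosh\big((\kappa'-1)/4\big),
$$
which is at least an absolute constant times $\kappa't/N$.

So every weight has loss at least $c\min\{1,\kappa't/N\}$ under one of the two laws. Every estimator therefore incurs such a loss, under one of them, with probability at least $\frac12e^{-t/4}>e^{-t}$. Letting $\kappa'$ approach $\kappa$ completes the proof. ∎
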